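\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb}

\newcommand{\st}{s{\mathchar`-}t}
\newcommand{\lst}{\lambda^{(s,t)}}
\newcommand{\E}{{\sf E}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\sloppy

\title{Minimum Degree Five Is the Threshold for Trivial Minimum $\st$ Cuts in Unweighted Random Simple Graphs with Specified Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum flow between two vertices cannot exceed the total link capacity at either of them. We ask when a uniformly random simple graph with $n$ vertices and specified degrees attains this trivial bound. For unit capacities, we find the sharp condition on the minimum degree. If all degrees are at least five, every pair of vertices attains the bound with probability $1-O(1/n)$. Nothing else is assumed about the degrees. With minimum degree four, every pair attains a fraction $1-o(1)$ of the bound with high probability, but there are degree sequences for which equality fails with high probability. With minimum degree three, a constant fraction can be lost. For i.i.d.\ capacities in $\{1,\dots,q\}$ with $q$ fixed, minimum degree $2q+3$ suffices for equality, and $q+2$ in general does not. Under this sufficient condition, we obtain the distribution of the minimum $\st$ cut capacity up to an error $O(n^{-3})$.
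\end{abstract}

\section{Introduction}

The rate at which a source $s$ can send data to a sink $t$ is the minimum $\st$ cut capacity $\lst$. Two $\st$ cuts are always available: one isolates $s$ and the other isolates $t$. If one of these \emph{trivial} cuts is minimum, the terminals are limited only by their own links. It is natural to ask when a network with random topology has this property for all pairs of terminals. The difficult pairs are hubs, since the flow between two hubs may need a constant fraction of all the links.

Maximum flows in random networks have been studied from several directions. Ramamoorthy et al.\ \cite{RSW} proved, for weighted random graphs and random geometric graphs, that the capacity concentrates around the expected number of neighbors of a terminal. Lee and Rieger \cite{LR} observed numerically that the average flow in scale-free networks is proportional to the smaller terminal degree. Fujii and Wadayama \cite{FW}, whose work is our starting point, treated an arbitrary specified degree distribution. They bounded $\Pr(\lst\ge\delta)$ from below through the expected number of light cuts, and assessed the bound by simulation. Unweighted graphs in which every pair has a trivial minimum cut are called maximally local-edge-connected; see \cite{HV} for deterministic sufficient conditions.

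Less is known when the maximum degree is unrestricted. Addario-Berry and Crudele \cite{AC} showed that minimum degree three gives connectedness and logarithmic diameter with high probability. Addario-Berry, Reed and Yuan \cite{ARY} bounded the probability of disconnection. Isaev, McKay and Zhang \cite{IMZ} proved edge expansion when, for some $C>0$, the degrees satisfy $d_{\min}\ge24+32C$ and $d_{\max}^2\le C\sum_v d_v$.

In this paper, we examine how far a lower bound on $\Pr(\lst\ge\delta)$ can be pushed for simple graphs. For unit capacities and minimum degree five, it can be pushed to within $O(n^{-3})$ of the upper bound given by the trivial cuts, for every degree sequence. Five cannot be replaced by four. With high probability, minimum degree four loses only a vanishing fraction of the flow, whereas minimum degree three can lose a constant fraction. For i.i.d.\ capacities in $\{1,\dots,q\}$, we place the corresponding threshold between $q+3$ and $2q+3$.

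The main tool is an explicit flow, built from order statistics, that routes random supplies and demands with a small error. A switching inequality valid for all degree sequences then removes the error. Several ingredients have earlier sources. Switchings were applied to cuts in \cite{IMZ}, among other places. Redistributing the neighbors of two vertices is the move of the Curveball sampler \cite{Curve}. Our tree recursion is related to random minimax trees \cite{MS} and to the cavity method for orientations \cite{Lelarge}. Cs\'oka \cite{Csoka} showed that maximum flows in bounded degree networks can be approximated locally.

\section{Preliminaries}

In this section, we define the ensemble and restate the problem in terms of the graph that remains when the terminals are deleted.

\subsection{Notation and definitions}

We write $[a,b]$ for the integers from $a$ to $b$, and $x_+=\max(x,0)$. For a function $\eta$ on vertices, $\eta(X)=\sum_{v\in X}\eta_v$. The cut-set of a vertex set $X$ is $\partial X$. Given edge weights $c$, the cut weight is $\omega(X)=\sum_{e\in\partial X}c(e)$, and $\omega(v)=\omega(\{v\})$. The minimum of $\omega(X)$ over all $X$ that contain $s$ but not $t$ is $\lst$. Thus
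\[
 \lst\le\min\{\omega(s),\omega(t)\}.
\]
An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. Implied constants may depend on fixed parameters such as $q$, but never on the degree sequence.

\subsection{Random simple graphs with specified degrees}

Fix the degree sequence $(d_v)_{v\in V}$ of some simple graph on $n$ vertices. Let $G$ be uniform among all simple graphs with these degrees. Its edges receive independent weights with a common law $\mu$ on $[1,q]$. The unweighted case is $q=1$.

In the \emph{pairing model}, each vertex $v$ has $d_v$ half-edges, and all $M=\sum_v d_v$ half-edges are matched uniformly. Conditioned on being simple, the resulting multigraph is uniform. McKay \cite{McKay} proved that if $M\to\infty$ is even and $\max_v d_v^4=o(M)$, then
\begin{equation}\label{eq:mckay}
 \Pr(\text{simple})=e^{-\nu-\nu^2+o(1)},\quad
 \nu=\sum_v\frac{d_v(d_v-1)}{2M}.
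\end{equation}
For bounded degrees, the number of simple graphs is therefore
\begin{equation}\label{eq:count}
 \Theta\Big((M-1)!!\Big/\prod_v d_v!\Big),
\end{equation}
and events that hold w.h.p.\ for pairings hold w.h.p.\ for simple graphs.

The averages in \cite{FW} are computed over pairings, so they allow parallel edges. Simplicity is essential for our results. In a pairing with two terminals of degree $n$ and all other degrees equal to a constant, linearly many vertices send all their edges to $s$, and likewise to $t$. The trivial cuts are then far from minimum.

We also use McDiarmid's inequality \cite{McD}. If a function of $N$ independent variables changes by at most $b$ when one variable changes, then it exceeds its mean by $x$ with probability at most $\exp(-2x^2/(Nb^2))$.

\subsection{Terminals as charges}

Fix $s\ne t$ with $d_s\le d_t$. Let $H=G-s-t$, with vertex set $V'$ of size $N=n-2$. From now on, $\partial$ refers to $H$. The \emph{charge} of $v\in V'$ is
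\[
 \eta_v=c(sv)-c(tv),
\]
where an absent edge has weight zero. For $X\subseteq V'$ and $Y=V'\setminus X$,
\begin{align}
 \omega(X\cup\{s\})&=\omega(s)-\eta(X)+\omega_H(X)\label{eq:cuts}\\
 &=\omega(t)+\eta(Y)+\omega_H(X),\label{eq:cutt}
\end{align}
where $\omega_H(X)\ge|\partial X|$ is the cut weight in $H$.

Let $A$, $B$ and $Q$ consist of the vertices of $V'$ adjacent to $s$ only, to $t$ only, and to both. Then $|A|\le|B|$. Choose a uniformly random $B'\subseteq B$ of size $|A|$, and put $U=A\cup B'$. Let $\eta'$ equal $\eta$ on $U\cup Q$ and zero elsewhere, so that $\eta\le\eta'$. Let $\mathcal I$ record the sets $A\cup B$, $U$ and $Q$, and whether $st$ is an edge.

\begin{lemma}\label{lem:indep}
Given $\mathcal I$, the degrees of $H$ are determined, and $H$ is uniform among simple graphs with these degrees. Let $\eta^*_v$ be $\epsilon_vw_v$ on $U$, $w_v-w'_v$ on $Q$, and zero elsewhere. Here the $\epsilon_v$ are uniform signs and $w_v,w'_v$ have law $\mu$, all independent of each other and of $H$. Given $\mathcal I$, any event is at most $N+1$ times as likely for $(H,\eta')$ as for $(H,\eta^*)$.
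\end{lemma}

\begin{IEEEproof}
The record $\mathcal I$ determines how many terminals are adjacent to each vertex, and hence the degrees of $H$. Any simple graph with these degrees, together with any $A\subseteq U$ of size $|U|/2$, comes from exactly one pair $(G,B')$ consistent with $\mathcal I$. All these pairs are equally likely. Hence $H$ and $A$ are independent and uniform. It follows that $(H,\eta')$ has the law of $(H,\eta^*)$ conditioned on $\sum_{v\in U}\epsilon_v=0$. This event has probability at least $1/(N+1)$.
\end{IEEEproof}

\section{Cut Size Distribution}

In this section and in Section \ref{sec:arb}, $H$ is a uniform simple graph on $V'$ with any specified degrees, and $d_v$ denotes the degree in $H$.

\subsection{Switching inequality}

Fix $X\subseteq V'$ and $Y=V'\setminus X$. Let $p_k=\Pr(|\partial X|=k)$, and let $r_v$ be the number of edges of $\partial X$ at $v$.

\begin{lemma}\label{lem:switch}
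Suppose that every graph with the specified degrees and $|\partial X|=k$ satisfies
\begin{equation}\label{eq:F}
 \sum_{a\in X}\sum_{b\in Y}(d_a-r_a-r_b)_+(d_b-r_a-r_b)_+\ge F.
\end{equation}
Then $Fp_k\le(k+1)(k+2)p_{k+2}$.
\end{lemma}

\begin{IEEEproof}
Take $a\in X$ and $b\in Y$. At least $d_a-r_a-r_b$ vertices $a'\in X$ are adjacent to $a$ but not to $b$. At least $d_b-r_a-r_b$ vertices $b'\in Y$ are adjacent to $b$ but not to $a$. Replacing $aa',bb'$ by $ab',a'b$ gives a simple graph with the same degrees and cut size $k+2$. The new graph and the ordered pair $(ab',a'b)$ of its cut edges determine the old graph and the four vertices.
\end{IEEEproof}

\subsection{Cuts with two large sides}

\begin{lemma}\label{lem:large}
For every $\alpha\in(0,1/2)$ there is $\gamma>0$ with the following property. If at most $\gamma N$ vertices have degree below three, then with probability $1-O(e^{-\gamma N})$ every $X$ with $|X|,|Y|\ge\alpha N$ has $|\partial X|\ge\gamma N$.
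\end{lemma}

\begin{IEEEproof}
Let $X$ and $Y$ contain $x$ and $y$ vertices of degree at least three. Put $\ell=xy/(x+y)$, $\rho=\sqrt{xy}/\ell$ and $K=\lfloor3\ell\rfloor$. Restrict the sum in \eqref{eq:F} to these vertices. By Jensen's inequality, we may take
\[
 F=xy\,(3-k/x-k/y)_+^2=\rho^2(3\ell-k)_+^2 .
\]
With $\pi_k=\binom Kk\rho^k$, Lemma \ref{lem:switch} gives $p_k/\pi_k\le p_{k+2}/\pi_{k+2}$ for $k\le K-2$.

For $k\le\gamma N$, iterate up to an integer $k^*$ within distance two of $K\rho/(1+\rho)$. This yields $p_k\le\pi_k/\pi_{k^*}$, where $\pi_{k^*}=(1+\rho)^Ke^{-o(N)}$. Put $\xi=|X|/N$ and $\tau=\xi(1-\xi)$. Then
\[
 \tfrac1N\ln p_k\le-3\tau\ln(1+\tau^{-1/2})+\varepsilon(\gamma)+o(1),
\]
where $\varepsilon(\gamma)\to0$ as $\gamma\to0$, uniformly for $\alpha\le\xi\le1-\alpha$. Since $(1+z)^3/z\ge27/4$ for $z>0$, we have
\[
 3\tau\ln(1+\tau^{-1/2})\ge\tau\ln(1/\tau)+\tau\ln(27/4).
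\]
On the other hand, $\ln(1/z)\le(1-z)/\sqrt z$ for $0<z\le1$ gives
\begin{align*}
 \tfrac1N\ln\tbinom N{\xi N}
 &\le\tau\ln\tfrac1\tau+\xi^2\ln\tfrac1\xi+(1-\xi)^2\ln\tfrac1{1-\xi}\\
 &\le\tau\ln\tfrac1\tau+\tau\big(\sqrt\xi+\sqrt{1-\xi}\big).
\end{align*}
As $\sqrt\xi+\sqrt{1-\xi}\le\sqrt2<\ln(27/4)$, a union bound proves the claim for small $\gamma$.
\end{IEEEproof}

\subsection{Cuts with a small side}

\begin{lemma}\label{lem:small}
For every integer $d\ge2$ there is $\alpha\in(0,1/2)$ with the following properties. Suppose that all degrees are at least $d$, and let $W=\{v:d_v>d\}$.
\begin{enumerate}
\item[(a)] With probability $1-O(N^{-3})$, every $X$ with $|X|\le\alpha N$ has $|\partial X|\ge(d-3)|X|+|X\cap W|$.
\item[(b)] Let $d=2$, fix $U\subseteq W$, and put $L=U\cup(V'\setminus W)$. If $|L|\le\alpha N$, then with probability $1-O(|L|/N^2)$ every $X$ with $|X|\le\alpha N$ has $|\partial X|\ge|X\cap U|$.
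\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Below, $C$ denotes constants depending only on $d$. Let $1\le x=|X|\le N/(2d+4)$, $u=|X\cap W|$ and $K=dx+u$. We first show that, for $k<K$,
\begin{equation}\label{eq:pk}
 p_k\le C^x(x/N)^{\lceil(K-k)/2\rceil}(N/|W|)^u ,
\end{equation}
where the last factor is one if $u=0$.

Apply Lemma \ref{lem:switch} at each $l=k,k+2,\ldots$ below $K$. All but at most $(d+2)x$ vertices $b$ lie in $Y$ and have $r_b=0$. We keep only such $b$ in \eqref{eq:F}. For $l<dx$, the bound $\sum_a(d-r_a)_+^2\ge dx-l$ allows $F=(dx-l)N/2$. Thus
\[
 p_l\le C\,\frac xN\,\frac{x}{dx-l}\,p_{l+2}.
\]
At most $u$ steps have $dx\le l<K$. Suppose that $|W|\ge(2d+4)x$. Then at least $|W|/2$ of the retained $b$ lie in $W$. Each contributes at least $\sum_a(\min(d_a,d+1)-r_a)_+^2\ge K-l$, so
\[
 p_l\le C\,\frac x{|W|}\,\frac{x}{K-l}\,p_{l+2}.
\]
There are $O(x)$ steps, and a product of numbers $x/i$ over distinct positive integers $i$ is at most $e^x$. This proves \eqref{eq:pk} in this case. If $|W|<(2d+4)x$, omit the steps with $l\ge dx$. Each omitted factor $x/|W|$ exceeds $1/(2d+4)$, so \eqref{eq:pk} still holds.

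(a) A violating set has $K-k\ge3x+1$. It spans at least $(3x+1)/2$ edges, which forces $x\ge5$. Give weight $N/|W|$ to each vertex of $W$ and weight one to the others. The total weight is at most $2N$, so
\[
 \sum_{|X|=x}(N/|W|)^{|X\cap W|}\le(2N)^x/x!\le(2eN/x)^x .
\]
For small $\alpha$, the failure probability is therefore at most
\[
 \sum_{5\le x\le\alpha N}C^x(x/N)^{(x+1)/2}=O(N^{-3}).
\]

(b) Let $i=|X\setminus L|$. A violating set meets $U$, so $i\le x-1$, and it has $K-k\ge2x+i+1$. There are at most $(2eN/x)^x(|L|/N)^{x-i}$ sets with given $x$ and $i$. Also $N/|W|\le2$. By \eqref{eq:pk}, these sets contribute at most
\[
 C^x\Big(\frac{|L|}N\Big)^{x-i}\Big(\frac xN\Big)^{1+\lfloor i/2\rfloor}
 \le\frac{|L|}{N^2}\,xC^x\alpha^{x/2-1}.
\]
For small $\alpha$, the sum over $i$ and $x$ is $O(|L|/N^2)$.
\end{IEEEproof}

\section{Routing of Random Charges}

Lemma \ref{lem:large} alone is too weak, because $\eta(X)$ can be much larger than $\gamma N$. In this section, we compare $|\partial X|$ directly with the charge of $X$ by constructing a flow.

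For $d\ge2$ and $o$ uniform on $[1,d-1]$, define
\[
 \beta(d)=\E|2o-d|=\frac{\lfloor(d-1)^2/2\rfloor}{d-1}.
\]
This function is increasing, and
\begin{equation}\label{eq:beta}
 \beta(2q+1)=q,\qquad\beta(2q+2)=\frac{2q+2}{2q+1}\,q .
\end{equation}
The values $\beta(3)=1$ and $\beta(4)=4/3$ account for the difference between minimum degrees four and five in $G$.

\subsection{Graphs of large girth}

We allow a graph to have \emph{stubs}, which are half-edges that belong to no edge. Stubs count toward the degree. We write $e\ni v$ if $e$ is a half-edge at $v$, and $\bar e$ for the other half of an edge.

\begin{lemma}\label{lem:girth}
Let $R\ge1$ be an integer. Let $\Gamma$ be a finite graph with stubs, with degrees $d_v\ge2$ and no cycle of length at most $2R+1$. Let $\zeta_v$ be independent with $\E\zeta_v=0$ and $|\zeta_v|\le\beta(d_v)$. Then there are random variables $f(e)$, one for each half-edge, such that:
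\begin{enumerate}
\item[(i)] $|f(e)|\le1$, $\E f(e)=0$, and $f(\bar e)=-f(e)$ on edges;
\item[(ii)] for $e\ni v$, $f(e)$ is a function of the $\zeta_w$ with $w$ within distance $R$ of $v$;
\item[(iii)] $\E\big|\zeta_v-\sum_{e\ni v}f(e)\big|\le d_v/R$ for every $v$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Independently for each $v$, couple $\zeta_v$ with a uniform $o_v\in[1,d_v-1]$ so that
\begin{equation}\label{eq:couple}
 \E[2o_v-d_v\mid\zeta_v]=\zeta_v .
\end{equation}
To do so, draw a sign with conditional mean $\zeta_v/\beta(d_v)$. This sign is unbiased because $\E\zeta_v=0$. Let $2o_v-d_v$ be its product with an independent copy of $|2o-d_v|$. If $d_v=2$, take $o_v=1$.

Let $T$ be a vertex set that induces a tree. We attach numbers $\inn(e)$ and $\out(e)$ to each half-edge $e\ni v$ with $v\in T$:
\begin{itemize}
\item if $e$ belongs to an edge inside $T$, then $\inn(e)=\out(\bar e)$;
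\item otherwise, $\inn(e)$ is a fresh uniform variable on $(0,1)$;
\item $\out(e)$ is the $o_v$th smallest of the $d_v-1$ inputs $\inn(e')$ with $e'\ni v$ and $e'\ne e$.
\end{itemize}
These rules define all the numbers recursively from the leaves. Since $o_v$ is uniform, $\out(e)$ is a uniformly chosen one of the other inputs. By induction, every number is uniform on $(0,1)$. The inputs at $v$ come from disjoint branches, so they are independent.

Let $\sigma_T(e)$ be the sign of $\out(e)-\inn(e)$. It has mean zero, and it is antisymmetric on edges inside $T$. It is positive exactly when $\inn(e)$ is among the $o_v$ smallest inputs at $v$. Hence $\sum_{e\ni v}\sigma_T(e)=2o_v-d_v$. Put $\phi_T(e)=\E[\sigma_T(e)\mid\zeta]$, which is a function of $\zeta_T=(\zeta_w)_{w\in T}$. By \eqref{eq:couple},
\begin{equation}\label{eq:div}
 \sum_{e\ni v}\phi_T(e)=\zeta_v\qquad(v\in T).
\end{equation}
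Suppose that $T'\supseteq T$ also induces a tree. In the process on $T'$, the numbers entering $T$ are independent and uniform, and independent of $(\zeta_w,o_w)_{w\in T}$. Therefore
\begin{equation}\label{eq:mart}
 \E[\phi_{T'}(e)\mid\zeta_T]=\phi_T(e).
\end{equation}

Let $T_r(v)$ be the ball of radius $r$ around $v$. For $e\ni v$, let $T_r(e)=T_r(v)\cup T_r(w)$ if $e$ belongs to an edge $vw$, and $T_r(e)=T_r(v)$ if $e$ is a stub. Define
\[
 f(e)=\frac1R\sum_{r=0}^{R-1}\phi_{T_r(e)}(e).
\]
Properties (i) and (ii) follow at once. The sets
\[
 T_0(v)\subseteq T_0(e)\subseteq T_1(v)\subseteq T_1(e)\subseteq\dots\subseteq T_R(v)
\]
induce trees. By \eqref{eq:mart}, $\phi_T(e)$ is a martingale bounded by one along this chain. Its increments are orthogonal, so
\[
 \E\Big(\sum_{r=0}^{R-1}\big(\phi_{T_r(e)}(e)-\phi_{T_r(v)}(e)\big)\Big)^2\le1 .
\]
Thus $f(e)$ differs from $R^{-1}\sum_r\phi_{T_r(v)}(e)$ by at most $1/R$ in expected absolute value. Summing over $e\ni v$ and using \eqref{eq:div} gives (iii).
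\end{IEEEproof}

\subsection{Random graphs with arbitrary degrees}\label{sec:arb}

The graph $H$ may be dense and may have many short cycles. We split its vertices of moderate degree, and let its vertices of high degree absorb flow.

\begin{lemma}\label{lem:route}
Fix an integer $D\ge2$ and $\varepsilon>0$. Suppose that all degrees of $H$ are at least two. Let the $\zeta_v$ be independent of each other and of $H$, with $\E\zeta_v=0$ and $|\zeta_v|\le\beta(\min(d_v,D))$. Then, with probability $1-e^{-\Omega(N)}$,
\[
 \Psi:=\max_{X\subseteq V'}\big(\zeta(X)-|\partial X|\big)\le\varepsilon N .
\]
\end{lemma}

\begin{IEEEproof}
Fix an integer $R>4(D+3)/\varepsilon$. Call a vertex a \emph{hub} if its degree exceeds $N^{0.1}$, and condition on all edges that meet hubs. Generate the remaining edges by pairing the $M$ remaining half-edges, which we call \emph{free}. The pairing is simple with probability $e^{-o(N)}$. For $M\ge\sqrt N$ this follows from \eqref{eq:mckay}. Otherwise the probability is at least $M^{-M}$, because a simple pairing exists.

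\emph{Step 1: a graph of bounded degree.} Before drawing the pairing, \emph{mark} some half-edges at each non-hub $v$. Mark all of them if $d_v\le D$. Otherwise mark $D$ or $D+1$, so that an even number remain. \emph{Link} the unmarked half-edges at $v$ in pairs.

From each marked half-edge, follow edges and links alternately until another marked half-edge or a hub is reached. The resulting trails are edge-disjoint. Define a multigraph $\Gamma$ on the non-hubs as follows. A trail between marked half-edges is an edge, and a trail ending at a hub is a stub. The degree of $v$ in $\Gamma$ lies between $\min(d_v,D)$ and $D+1$.

Call a free half-edge an \emph{end} if it is not linked to a free half-edge. Following the pairing and the links matches the ends in pairs. This matching is uniform, since its law is invariant under permutations of the ends. Reveal the partners of the marked ends one at a time, in at most $(D+1)N$ steps. Call a step bad if it closes a cycle of length at most $2R+1$ in $\Gamma$, counting loops and double edges. Only $O(1)$ partners make a step bad. While at least $\sqrt N$ ends are unmatched, a step is thus bad with conditional probability $O(N^{-1/2})$. So more than $N/R$ steps are bad with probability $e^{-\Omega(N\ln N)}$. This remains true after conditioning on simplicity.

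Fix a simple outcome with at most $N/R$ bad steps. From now on only $\zeta$ is random. Cut each edge created by a bad step into two \emph{dead} stubs.

\emph{Step 2: the flow.} Apply Lemma \ref{lem:girth} to the modified $\Gamma$. Send $f(e)$ units along the trail starting at $e$, once for each edge and for each stub that is not dead. This is a flow in $H$ of size at most one on every edge. Let $z_v$ be $\zeta_v$ minus the net outflow at $v$. Then
\begin{equation}\label{eq:resid}
 \zeta(X)-|\partial X|\le z(X)\quad\text{for all }X.
\end{equation}
By (iii) and the bound $2N/R$ on the number of dead stubs,
\begin{equation}\label{eq:nonhub}
 \sum_{v\text{ not a hub}}\E|z_v|\le(D+3)N/R .
\end{equation}

\emph{Step 3: the hubs.} For a hub $h$, the residual $z_h$ is the sum of $\zeta_h$ and the values $f(e)$ on trails ending at $h$. Let $m_h$ be the number of these summands, so that $\sum_hm_h=O(N)$. Each summand is bounded and has mean zero. By (ii), it is correlated with only $O(1)$ other summands, over all hubs. Hence, for any real coefficients $a_h$,
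\begin{equation}\label{eq:var}
 \E\Big(\sum_ha_hz_h\Big)^2=O\Big(\sum_ha_h^2m_h\Big).
\end{equation}
Let $X$ attain $\Psi$. As $\Psi\ge0$, we have $|\partial X|\le\zeta(X)\le DN$. Spread $z_h$ evenly over the neighbors of $h$ in $H$, so that a vertex $v$ receives $y_v=\sum_{h\sim v}z_h/d_h$. Then
\begin{align*}
 \sum_{h\in X}z_h&=y(X)+\sum_h\sum_{v\sim h}\frac{z_h}{d_h}\big(1_X(h)-1_X(v)\big)\\
 &\le\Big(N\sum_vy_v^2\Big)^{1/2}+\Big(2DN\sum_h\frac{z_h^2}{d_h}\Big)^{1/2}
\end{align*}
by the Cauchy--Schwarz inequality. By \eqref{eq:var}, both sums in the last line have expectation $O(\sum_hm_h/d_h)=O(N^{0.9})$. Together with \eqref{eq:resid} and \eqref{eq:nonhub}, this gives
\[
 \E\Psi\le(D+3)N/R+O(N^{0.95})\le\varepsilon N/2
\]
for large $N$. Changing one $\zeta_v$ changes $\Psi$ by at most $2D$, so McDiarmid's inequality completes the proof.
\end{IEEEproof}

\section{Minimum $\st$ Cut Weight}

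We return to $G$, and $d_v$ again denotes the degree in $G$. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $q\ge1$, and suppose that all degrees are at least $2q+3$. For every $\mu$ on $[1,q]$ and every pair $s\ne t$,
\[
 \Pr\big(\lst=\min\{\omega(s),\omega(t)\}\big)\ge1-C_q\,n^{-3},
\]
where $C_q$ depends only on $q$. Hence the equality holds for all pairs simultaneously with probability $1-O(1/n)$.
\end{theorem}

\begin{IEEEproof}
Assume $d_s\le d_t$ and condition on $\mathcal I$. A vertex of $Q$ has degree at least $2q+1$ in $H$ and charge at most $q-1$ in absolute value. Any other vertex has degree at least $2q+2$ in $H$ and charge at most $q$ in absolute value. The same bounds hold for $\eta^*$.

Apply Lemma \ref{lem:small}(a) with $d=2q+1$, and let $\alpha$ be its constant. With probability $1-O(N^{-3})$, every $X$ with $|X|\le\alpha N$ has
\[
 |\partial X|\ge(q-1)|X|+|X\setminus Q|\ge|\eta(X)| .
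\]
On this event, \eqref{eq:cuts} gives $\omega(X\cup\{s\})\ge\omega(s)$ when $|X|\le\alpha N$. Likewise, \eqref{eq:cutt} gives $\omega(X\cup\{s\})\ge\omega(t)$ when $|Y|\le\alpha N$.

It remains to treat $|X|,|Y|\ge\alpha N$. Take $\gamma$ from Lemma \ref{lem:large}, and put $\theta=(2q+2)/(2q+1)$. By \eqref{eq:beta} and $\theta(q-1)\le q$, Lemma \ref{lem:route} applies to $\zeta=\theta\eta^*$ with $D=2q+2$ and $\varepsilon=(\theta-1)\gamma$. Lemma \ref{lem:indep} transfers its conclusion to $\eta'$. Outside an event of probability $e^{-\Omega(N)}$, all such $X$ therefore satisfy
\[
 \theta\eta(X)\le\theta\eta'(X)\le|\partial X|+(\theta-1)\gamma N\le\theta|\partial X| .
\]
Now \eqref{eq:cuts} gives $\omega(X\cup\{s\})\ge\omega(s)$.
\end{IEEEproof}

Under the hypothesis of Theorem \ref{thm:main}, uniformly in $\delta$,
\[
 \Pr(\lst\ge\delta)=\Pr\big(\omega(s)\ge\delta,\ \omega(t)\ge\delta\big)-O(n^{-3}).
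\]
The first term on the right is also an upper bound, so no lower bound can improve on this by more than $O(n^{-3})$. In the calculation of \cite{FW}, the terminals are in effect a uniformly random pair. For such a pair, with $q=1$ and minimum degree at least five, we obtain
\[
 \Pr(\lst\ge\delta)=\frac{n_\delta(n_\delta-1)}{n(n-1)}-O(n^{-3}),
\]
where $n_\delta$ is the number of vertices of degree at least $\delta$.

With minimum degree four, the flow has no spare capacity, but it still gives an asymptotic result.

\begin{theorem}\label{thm:four}
Let $q=1$ and $\varepsilon>0$. Uniformly over degree sequences with minimum degree at least four, w.h.p.\ all pairs $s\ne t$ satisfy $\lst\ge(1-\varepsilon)\min(d_s,d_t)$.
\end{theorem}

\begin{IEEEproof}
Fix a vertex $t$ of maximum degree. Since $\lambda^{(s,s')}\ge\min(\lambda^{(s,t)},\lambda^{(s',t)})$, it suffices to treat the pairs $(s,t)$. Take $\alpha$ from Lemma \ref{lem:small} with $d=2$, and $\gamma$ from Lemma \ref{lem:large}. Let $0<\kappa<\min(\alpha,\gamma)/3$.

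For each $s$, condition on $\mathcal I$. All degrees of $H$ are at least two, and those outside $Q$ are at least three. Moreover, $\eta'=1_A-1_{B'}$ sums to zero, so
\[
 \eta(X)\le\eta'(X)\le\min(|X\cap U|,|Y\cap U|).
\]
Suppose that $d_s\le\kappa n$. Then $|U\cup Q|\le2d_s\le\min(\alpha,\gamma)N$. Lemmas \ref{lem:large} and \ref{lem:small}(b) give $\eta(X)\le|\partial X|$ for all $X$, and hence $\lst=d_s$. The failure probability is $O(\kappa/n+e^{-\gamma N})$, with a constant independent of $\kappa$.

Suppose that $d_s>\kappa n$. Apply Lemma \ref{lem:route} to $\zeta=\eta^*$ with $D=3$, and then Lemma \ref{lem:indep}. By \eqref{eq:cuts}, we have $\lst\ge d_s-\varepsilon\kappa N\ge(1-\varepsilon)d_s$ with probability $1-e^{-\Omega(N)}$.

Summed over $s$, the failure probabilities are $O(\kappa)+o(1)$. Since $\kappa$ can be arbitrarily small, the theorem follows.
\end{IEEEproof}

\section{Tightness of the Degree Conditions}

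We now show that, for $q=1$, the minimum degree cannot be lowered in either theorem. Both examples have two terminals of linear degree and $N=n-2$ other vertices of equal degree.

\subsection{Minimum degree four}

\begin{theorem}\label{thm:ex4}
Let $q=1$ and $j=\lfloor N^{1/3}\rfloor$. Let $d_s=d_t=N+1-j$, and let all other degrees be four. Then w.h.p.\ $\lst<\min(d_s,d_t)$.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: the neighbors of the terminals.} Call a choice of these neighbors typical if $s$ and $t$ are adjacent and miss disjoint $j$-sets of $V'$. Choices with intersecting $j$-sets form a fraction $O(j^2/N)$ of all choices. Choices with $s,t$ nonadjacent form a fraction $O(j^2/N^2)$.

By \eqref{eq:count}, any choice has at most a constant times as many completions $H$ as a typical one. Indeed, each vertex missed by both terminals replaces $3!\,3!$ by the larger number $2!\,4!$ in the denominator. Nonadjacency decreases $M$ and divides the denominator by only nine.

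So w.h.p.\ the choice is typical. Then $H$ has $2j$ vertices of degree three, half with charge $+1$ and half with charge $-1$. All other vertices have degree two and charge zero. By \eqref{eq:cuts}, it suffices to find, w.h.p.\ in the pairing model, a set $X$ with $\eta(X)>|\partial X|$.

\emph{Step 2: an exploration.} Start with $X=\emptyset$. Call the unpaired half-edges at $X$ \emph{active}, and let $a$ be their number. If $a>0$, reveal the partner of an active half-edge. There are three cases.
\begin{itemize}
\item The partner is active. This is a \emph{collision}, and $a$ drops by two.
\item The partner is at a charged vertex not met before. This vertex is now \emph{discovered}, and it joins $X$ if and only if it is positive. Thus $a$ changes by its charge.
\item The partner is outside $X$, at a vertex of degree two or at a discovered negative vertex. This vertex joins $X$, and $a$ is unchanged. We do not count these steps.
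\end{itemize}
If $a=0$, we \emph{restart}: discover a uniformly random undiscovered charged vertex and put it in $X$, so that $a=3$.

Let $S$ be the total charge discovered, and let $i$ be the number of discovered negative vertices outside $X$. Then $\eta(X)=S+i$ and $|\partial X|\le a+i$. So we have \emph{success} if $a<S$ at any time.

Suppose that $a\ge1$ and $k$ charged vertices are undiscovered. The next counted step is a collision with probability
\begin{equation}\label{eq:coll}
 (a-1)/(a-1+3k).
\end{equation}
Otherwise it discovers a uniformly random one of the $k$ vertices. We may therefore draw the order of discovery in advance, without affecting \eqref{eq:coll}. Let $a_k$ and $S_k$ be the values just after the discovery that leaves $k$ vertices, with $a_{2j}=S_{2j}=0$. Since $-S_k$ is a sum of $k$ signs sampled without replacement from a balanced set, $\E S_k^2\le k$.

\emph{Step 3: the size of $a_k$.} Hoeffding's inequality gives $\max_l|S_l|\le j^{0.6}$ w.h.p. Looking back to the last restart, we see that $a_k\le3+2\max_l|S_l|$. Let $I_k$ be the indicator that $a_l\le l/2$ for all $l\ge k$. Then w.h.p.\ $I_k=1$ for all $k\ge j^{0.7}$.

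Condition on the history up to $a_k$, and suppose that $a_k\le k/2$. Let $a'\le a_k$ be the value just before the next discovery. The first possible collision gives
\[
 \E a'^2\le a_k^2-\frac{8(a_k-1)_+^2}{7k}\le\Big(1-\frac8{7k}\Big)a_k^2+\frac87 .
\]
The next charge has mean $-S_k/k$, independently of $a'$. Allowing for a restart, we get
\begin{align*}
 \E a_{k-1}^2&\le\E a'^2+2a_k|S_k|/k+9\\
 &\le\Big(1-\frac{15}{14k}\Big)a_k^2+\frac{14S_k^2}k+11 .
\end{align*}
Hence the unconditional moments $m_k=\E[a_k^2I_k]$ satisfy $m_{k-1}\le(1-\frac{15}{14k})m_k+25$ for $k\ge2$. Downward induction gives $m_k\le350k$.

A \emph{scale} is a power of two between $j^{0.7}$ and $j$. Their number $J$ tends to infinity. Fix $b\ge1$, and call a scale $k$ \emph{good} if $a_k,|S_k|\le b\sqrt k$. By two applications of Markov's inequality, at least $J/2$ scales are good with probability at least $1-702/b^2-o(1)$.

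\emph{Step 4: success at a good scale.} Condition on the history up to a good scale $k$. Consider the event
\begin{align*}
 S_l&\ge-2b\sqrt k&&\text{for }3k/4\le l\le k,\\
 S_l&\ge30b\sqrt k&&\text{for }k/2\le l\le3k/4 .
\end{align*}
The centered partial sums of $k$ randomly ordered signs with total $O(\sqrt k)$, divided by $\sqrt k$, converge to a Brownian bridge \cite[Theorem 24.1]{Bill}. So, for large $k$, this event has probability at least some $c_b>0$.

Fix an order of discovery in this event. The difference $a-S$ increases only at a restart, where it becomes $3-S$. Therefore $a-S\le2b\sqrt k+3$ when $3k/4$ vertices remain.

During the next $k/4$ counted steps, $a\ge S\ge30b\sqrt k$ holds until success occurs. Until then there is no restart, and by \eqref{eq:coll} each step is a collision with probability at least $10b/\sqrt k$. With probability $1-o(1)$, we thus see either success or at least $2b\sqrt k$ collisions. These collisions lower $a-S$ by at least $4b\sqrt k$, which also gives success.

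So each good scale leads to success before the next scale with conditional probability at least $c_b/2$. Conditioning at successive good scales, we find that the probability of no success is at most
\[
 702/b^2+(1-c_b/2)^{J/2}+o(1).
\]
Let $N\to\infty$ and then $b\to\infty$.
\end{IEEEproof}

\subsection{Minimum degree $q+2$}

\begin{theorem}\label{thm:ex3}
Fix $q\ge1$ and $\mu$ with $\mu(1),\mu(q)>0$. Let $N$ be even, let $d_s=d_t=\lfloor N/4\rfloor$, and let all other degrees be $q+2$. There is $\varepsilon>0$ such that w.h.p.\ $\lst\le(1-\varepsilon)\min\{\omega(s),\omega(t)\}$.
\end{theorem}

\begin{IEEEproof}
Condition on whether $st$ is an edge. By \eqref{eq:count}, the law of $|Q|$ is within a constant factor of a hypergeometric law of mean $N/16+O(1)$, reweighted by $((q+1)/(q+2))^{|Q|}$. This weight is decreasing, so w.h.p.\ $|Q|\le N/8$ and $|A|\ge N/9$.

Fix such neighborhoods. The vertices of $A$ have degree $q+1\ge2$ in $H$. In the pairing model, the number of three-vertex paths inside $A$ has mean $\Theta(N)$ and variance $O(N)$. Since the degrees are bounded, w.h.p.\ we can select $\Omega(N)$ such paths that are disjoint and mutually nonadjacent in $H$.

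At most $3q-1$ edges of $H$ leave each path. With probability bounded away from zero, these edges all have weight one and the three edges to $s$ have weight $q$. These events are independent for different paths. The union $X$ of the paths for which they occur satisfies $\eta(X)-\omega_H(X)=\Omega(N)$ w.h.p. By \eqref{eq:cuts}, $\lst\le\omega(s)-\Omega(N)$. Finally, $\omega(s)$ and $\omega(t)$ are $\Theta(N)$, and w.h.p.\ they differ by $o(N)$.
\end{IEEEproof}

\section{Conclusion}

For unweighted random simple graphs, five is the least minimum degree that guarantees, for every degree sequence, that w.h.p.\ every pair of vertices has a trivial minimum cut. Four is the least minimum degree that guarantees this up to a factor $1-o(1)$. For i.i.d.\ weights in $[1,q]$, the least minimum degree that guarantees equality for every $\mu$ lies between $q+3$ and $2q+3$. We have not determined it for $q\ge2$. Our flow uses only one unit of capacity on each inner edge, so a construction that exploits the heavier edges may narrow this gap.

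\end{document}
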